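\documentclass[10pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{note}[theorem]{Note}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\newcommand{\tb}{{\bar t}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Rin}{\mathfrak{R}_{\mathrm{in}}}
\newcommand{\Rout}{\mathfrak{R}_{\mathrm{out}}}

\begin{document}
\title{Secure Broadcasting With Side-Information:\\ The Capacity Region of the Symmetric Scalar Gaussian Channel}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the two-user Gaussian broadcast channel in which each message must be kept secret from the other receiver, and each receiver is disturbed by its own Gaussian interference, known noncausally to the transmitter. For single-antenna terminals with equal channel gains and noise variances, we determine the secrecy sum capacity for every interference covariance. When the two interferences also have equal power, with arbitrary correlation, we determine the entire secrecy capacity region. Marton coding with Gaussian auxiliary variables is optimal in both cases. Without interference this channel carries no secret information. With independent interferences of equal power, we give the exact thresholds above which its sum capacity, and then its whole region, equal those of the channel with no interference and no secrecy constraint. We also obtain an outer bound for any number of antennas, and show that it gives the secrecy sum capacity of every multi-antenna channel that is symmetric in its two receivers.
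\end{abstract}

\section{Introduction}\label{sec:intro}
A transmitter often knows the interference that its receivers will see. Costa showed that on a Gaussian channel such interference costs nothing \cite{costa}, and Steinberg and Shamai extended this to the Gaussian broadcast channel (BC) \cite{steinberg}.

With confidential messages, known interference is also a resource, because it hides each message from the unintended receiver. The transmitter then has to divide one input between two tasks for each of two users: adapting the codeword to the interference, and shaping the interference so that it conceals the codeword. Nagananda, Murthy and Kishore introduced the BC with noncausal side-information and two mutually confidential messages, and asked for its performance limits \cite{source}. We find these limits for Gaussian channels in the cases listed below.

\subsection{Our contribution}
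Our main result concerns the scalar channel $Y_t=X+S_t+Z_t$, $t=1,2$. The noises have equal variance, and the interference pair $(S_1,S_2)$ is Gaussian and known to the transmitter. Given the interference the two receivers are statistically identical, so all secrecy comes from the side-information.
\begin{enumerate}
\item We determine the secrecy sum capacity for every covariance of $(S_1,S_2)$, and the entire capacity region when $S_1$ and $S_2$ have equal power. For unequal powers we determine the part of the boundary on which the more strongly interfered user has the larger weight (Theorem~\ref{thm:scalar}).
\item For this channel, we characterize in closed form when the sum capacity equals that of the channel without interference and without secrecy (Corollary~\ref{cor:free}).
\item For any number of antennas, we show that Gaussian auxiliary variables give a valid outer bound once two of the five constraints of the inner bound are removed (Theorem~\ref{thm:bounds}). This yields the sum capacity of every symmetric channel (Theorem~\ref{thm:mimo}).
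\end{enumerate}

The converse follows one matrix: the error covariance of the input and the side-information, given both outputs and both messages. Secrecy requires this matrix to be small in directions that the receivers observe. Independence of the messages from the side-information requires one of its blocks to be large. At the least favorable correlation between the two noises, the best matrix is realized by a Marton code. For the scalar channel, the remaining step is to prove that this code satisfies the two removed constraints.

\subsection{Related work}
The model was proposed in \cite{source}, and outer bounds for finite alphabets appear in \cite{followup}. The inner bound printed in \cite{source} needs a correction; see Note~\ref{note:source}. Without side-information, the double-binning inner bound is due to Liu, Mari\'c, Spasojevi\'c and Yates \cite{liu08}. The corresponding multi-antenna Gaussian capacity region was found in \cite{liupoor,liu10}.

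For one message and an eavesdropper, achievable rates with side-information were obtained in \cite{mitrpant,chen,goldfeld}. El-Halabi et al.\ approximated the secrecy capacity of the degraded scalar Gaussian channel within half a bit \cite{elhalabi}. Broadcasting with side-information against an \emph{external} eavesdropper is studied in \cite{letreust,pakravan}. Le Treust, Zaidi and Lasaulce \cite{letreust} observed that known interference can enlarge the achievable region in that setting. We know of no earlier exact characterization for a Gaussian BC with distinct known interferences and two mutually confidential messages, beyond cases in which the secrecy constraints cost nothing.

We use several known ideas. Our inner bound combines those of \cite{steinberg} and \cite{liu08}, and we claim no novelty for it; we prove it by the binning method of \cite{yassaee}. Optimizing over the correlation of the noises is Sato's device \cite{sato}, used for Gaussian vector channels in \cite{yu,khisti,liupoor}. Matching a Fisher information or error covariance matrix to a Gaussian one appears in the secrecy converses of \cite{bustin,ekrem}. Our sum-rate bound begins as in the state amplification converse of \cite{sutivong}. The new ingredients are the coupling of the three rate bounds through one matrix, and the analysis of its optimizer.

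Section~\ref{sec:model} describes the model. Section~\ref{sec:main} states and discusses the results, and Section~\ref{sec:conc} concludes. The proofs are in the appendices.

\section{System Model \& Preliminaries}\label{sec:model}
Logarithms are natural. The index $t\in\{1,2\}$ denotes a receiver and $\tb$ denotes the other one. Boldface letters denote sequences of length $N$. Receiver $t$ observes
\begin{equation}\label{eq:channel}
Y_t=H_tX+G_tW+Z_t\in\mathbb{R}^{r_t}.
\end{equation}
The side-information $W\sim\mathcal N(0,I_d)$ and the noise $Z_t\sim\mathcal N(0,I_{r_t})$ are independent of each other and i.i.d.\ in time. Let $H$, $G$, $Y$ and $Z$ be obtained by stacking the two receivers, and put
\[
T=\begin{pmatrix}X\\W\end{pmatrix},\qquad F=(H\ \ G),\qquad\text{so that}\qquad Y=FT+Z.
\]
For a matrix $K$ indexed like $T$, the diagonal blocks are $K_X$ and $K_W$. For a matrix $J$ indexed like $Y$, the blocks are $J_{tt'}$.

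The messages $M_1,M_2$ are independent, uniform, of rates $R_1,R_2$, and independent of $\mathbf W$. A stochastic encoder maps $(M_1,M_2,\mathbf W)$ to $\mathbf X$, subject to $\mathbb E\|\mathbf X\|^2\le NP$, where $P>0$. Receiver $t$ estimates $M_t$ from $\mathbf Y_t$. As in \cite{source}, a rate pair is achievable if both error probabilities tend to zero and
\[
I(M_t;\mathbf Y_\tb)/N\to0,\qquad t=1,2.
\]
The capacity region $\mathfrak C$ is the closure of the set of achievable pairs. The sum capacity $C_{\rm sum}$ is the largest value of $R_1+R_2$ in $\mathfrak C$.

The channel is \emph{symmetric} if $r_1=r_2$ and both $HH^\top$ and $GG^\top$ are unchanged when the receivers are exchanged. For single-antenna receivers this means equal channel norms and equal interference powers.

The \emph{scalar channel} is the special case
\begin{equation}\label{eq:scalar}
Y_t=X+S_t+Z_t,\qquad S_t=G_tW,
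\end{equation}
with $X$ and $Y_t$ real. The covariance $Q=GG^\top$ of $(S_1,S_2)$ may be singular. For this channel we always assume $\Var(S_1-S_2)>0$. Otherwise the two outputs have the same conditional law and $\mathfrak C=\{(0,0)\}$.

The region $\mathfrak C$ depends only on the marginal laws of the noises. We may therefore give $Z$ any positive definite covariance $\Omega$ with $\Omega_{tt}=I$. We call such an $\Omega$ a \emph{coupling}. For the scalar channel it is specified by $\omega=\Omega_{12}\in(-1,1)$.

\section{Main Result \& Discussion}\label{sec:main}
\subsection{Bounds and capacity theorems}
A \emph{Gaussian scheme} is a centered jointly Gaussian $(V_1,V_2,X,W)$, independent of $Z$, with $\mathbb E\|X\|^2\le P$ and with $V_t\in\mathbb R^{r_t}$ of nonsingular covariance. Define
\begin{align*}
a_t&=I(V_t;Y_t)-I(V_t;W),\\
b_t&=I(V_t;Y_t)-I(V_t;Y_\tb,V_\tb),\\
s&=I(V_1;Y_1)+I(V_2;Y_2)-I(V_1;V_2)-I(V_1,V_2;W).
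\end{align*}
These quantities may equal $-\infty$. They are bounded above by a constant that depends only on the channel and on $P$. Let $\Rin$ be the closure of the set of nonnegative pairs satisfying
\begin{equation}\label{eq:inner}
R_t\le \bar a_t,\qquad R_t\le \bar b_t\quad(t=1,2),\qquad R_1+R_2\le\bar s,
\end{equation}
where the bars denote averages over one finite mixture of Gaussian schemes.

For the outer bound, fix a coupling $\Omega$. For $K\succeq0$ put
\[
\Sigma=FKF^\top+\Omega,\qquad J^0=\Sigma^{-1},\qquad \varphi(K)=K-KF^\top\Sigma^{-1}FK.
\]
Call a pair of symmetric matrices $(K,E)$ \emph{admissible} if
\[
K\succeq0,\qquad K_W=I,\qquad\tr K_X=P,\qquad 0\preceq E\preceq\varphi(K).
\]
For such a pair let $J=\Omega^{-1}-\Omega^{-1}FEF^\top\Omega^{-1}$, so that $J\succeq J^0$, and define
\begin{equation}\label{eq:B}
B_t=\frac12\log\frac{\det J_{tt}}{\det J^0_{tt}}\quad(t=1,2),\qquad
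B_0=\frac12\log\frac{\det\Sigma\,\det E_W}{\det\Omega}.
\end{equation}
Let $\mathfrak O(\Omega)$ be the set of nonnegative pairs that satisfy
\[
R_1\le B_1,\qquad R_2\le B_2,\qquad R_1+R_2\le B_0
\]
for some admissible $(K,E)$. Put $\Rout=\bigcap_\Omega\mathfrak O(\Omega)$.

\begin{theorem}\label{thm:bounds}
For every channel \eqref{eq:channel}, $\Rin\subseteq\mathfrak C\subseteq\Rout$. Moreover, for every $(R_1,R_2)\in\mathfrak C$ and all $\lambda_1,\lambda_2,\sigma>0$,
\begin{equation}\label{eq:extremal}
\lambda_1R_1+\lambda_2R_2+\sigma(R_1+R_2)\le\max\,[\lambda_1b_1+\lambda_2b_2+\sigma s],
\end{equation}
where the maximum is over Gaussian schemes.
\end{theorem}

The next theorem is our main result.

\begin{theorem}\label{thm:scalar}
Consider the scalar channel \eqref{eq:scalar}, with the receivers labeled so that $Q_{11}\ge Q_{22}$. For all $\mu_1\ge\mu_2\ge0$, the maximum of $\mu_1R_1+\mu_2R_2$ is the same over $\Rin$, $\mathfrak C$ and $\Rout$. In particular:
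\begin{enumerate}
\item for every $Q$, $\ C_{\rm sum}=\max_{\Rin}(R_1+R_2)=\max_{\Rout}(R_1+R_2)$;
\item if $Q_{11}=Q_{22}$, then $\mathfrak C=\Rin=\Rout$.
\end{enumerate}
\end{theorem}

\begin{theorem}\label{thm:mimo}
For every symmetric channel \eqref{eq:channel}, with any number of antennas,
\begin{equation}\label{eq:sum}
C_{\rm sum}=\inf_{0<\sigma<1}\ \max\,[(1-\sigma)(b_1+b_2)+\sigma s],
\end{equation}
where the maximum is over Gaussian schemes. It is attained in $\Rin$ with $R_1=R_2$.
\end{theorem}

Without interference and without secrecy, the capacity region of the scalar channel is the triangle $R_1+R_2\le C_0$, where $C_0=\frac12\log(1+P)$. Define
\[
v_t=\frac{\det\big(Q+(1+P)\one\one^\top\big)}{1+P+Q_{\tb\tb}},\qquad\one=(1,1)^\top.
\]
This is $\Var(Y_t|Y_\tb)$ when $X\sim\mathcal N(0,P)$ is independent of $W$ and $Z_1=Z_2$.

\begin{corollary}\label{cor:free}
For the scalar channel, $C_{\rm sum}\le C_0$. Equality holds if and only if some nonnegative pair with $R_1+R_2=C_0$ satisfies
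\begin{equation}\label{eq:free}
\frac{e^{2R_1}-1}{v_1}+\frac{e^{2R_2}-1}{v_2}\le\frac{P}{1+P}.
\end{equation}
If $Q_{11}=Q_{22}$, a nonnegative pair with $R_1+R_2=C_0$ belongs to $\mathfrak C$ if and only if it satisfies \eqref{eq:free}.
\end{corollary}

Theorem~\ref{thm:bounds} is proved in Appendices~\ref{app:ach}--\ref{app:saddle}, and Theorem~\ref{thm:mimo} in Appendix~\ref{app:saddle}. Theorem~\ref{thm:scalar} is proved in Appendix~\ref{app:scalar}, and Corollary~\ref{cor:free} in Appendix~\ref{app:free}.

\subsection{Discussion}
Inequality \eqref{eq:extremal} is the inner bound \eqref{eq:inner} with the constraints $R_t\le\bar a_t$ removed. Those are the two individual Gel'fand--Pinsker constraints. In a symmetric channel they can be averaged away at the equal-rate point. Theorem~\ref{thm:scalar} also covers unequal rates and unequal interference powers, where this averaging is not available. The bounds are computable: for a fixed coupling, maximizing a nonnegative combination of $B_0,B_1,B_2$ is a concave problem in $(K,E)$.

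\begin{note}
Side-information and confidentiality are presented in \cite{source} as two rate penalties. For the scalar channel, the first can remove the second entirely. Let $Q_{11}=Q_{22}$ and $v=v_1=v_2$. By Corollary~\ref{cor:free},
\[
C_{\rm sum}=C_0\iff v\ge\frac{2(1+P)}{1+\sqrt{1+P}},\qquad\qquad
\mathfrak C\text{ is the full triangle}\iff v\ge1+P.
\]
For independent interferences of power $q$ we have $v=q(2+2P+q)/(1+P+q)$. The second condition then reads $q\ge\frac{\sqrt5-1}{2}(1+P)$, while the first already holds at $q=\sqrt{1+P}$.
\end{note}

\begin{note}
Serving both users together can asymptotically double the secret throughput. Take independent interferences of power $q=\sqrt{1+P}$, so that $C_{\rm sum}=\frac12\log(1+P)$. With $\omega=0$, Theorem~\ref{thm:bounds} gives $R_t\le\frac12\log\Var(Y_1-Y_2)=\frac12\log(2q+2)$, whatever the input power. Time division therefore achieves at most $\frac14\log(1+P)+\log2$.
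\end{note}

\begin{note}\label{note:source}
The region in \cite[Theorem 3.1]{source} is not achievable as printed. Its individual bounds subtract $I(V_t;Y_\tb|V_\tb)$, where $b_t$ subtracts $I(V_t;Y_\tb,V_\tb)$. Take no side-information, and let $V_1=V_2=X=Y_1=Y_2$ be a uniform bit. That region then contains the pair $(\log2,0)$, although the receivers see the same output. We do not use that theorem.
\end{note}

\begin{note}
We do not determine the rest of the boundary when $Q_{11}\ne Q_{22}$. Nor do we determine the full region for unequal noise levels or several antennas. For any channel, however, a maximizer of \eqref{eq:extremal} with $s=b_1+b_2$ and $a_t\ge b_t\ge0$ gives a boundary point $(b_1,b_2)$ of $\mathfrak C$.
\end{note}

\section{Conclusions}\label{sec:conc}
For the scalar Gaussian BC with equal gains and noise levels, known interference and two mutually confidential messages, we found the sum capacity for all interference covariances and the capacity region for equal interference powers. We also found the sum capacity of all symmetric multi-antenna channels. In each case a single layer of Gaussian Marton coding, with time-sharing, is optimal. Extending the converse to the cases in which an individual Gel'fand--Pinsker constraint is active remains open.

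\appendices
\section{}\label{app:ach}
We prove $\Rin\subseteq\mathfrak C$. We use the following fact, which is \cite[Theorem 1]{yassaee} with an observation on a general alphabet.

Let $(V_1,V_2,O)$ be i.i.d., with $V_1,V_2$ finite. Bin $\mathbf V_1$ and $\mathbf V_2$ independently and uniformly at rates $\varrho_1,\varrho_2$. Suppose that $\varrho_A:=\sum_{t\in A}\varrho_t<H(V_A|O)$ for each nonempty $A\subseteq\{1,2\}$. Then the bin indices are asymptotically uniform and independent of $\mathbf O$, in expected total variation.

To see this, fix a small $\eta>0$. Given $\mathbf o$, discard the pairs for which $\Pr(\mathbf v_A|\mathbf o)>e^{-N(H(V_A|O)-\eta)}$ for some $A$. Their average probability tends to zero. The remaining mass in a given pair of bins has variance at most
\[
e^{-2N(\varrho_1+\varrho_2)}\sum_{A\ne\emptyset}e^{N(\varrho_A-H(V_A|O)+\eta)},
\]
as one sees by grouping two pairs according to the set $A$ of coordinates on which they agree. Summing the standard deviations over the bins proves the fact. The same holds for a single binned sequence.

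Now take a pair satisfying \eqref{eq:inner}. A mixture with rational weights is a single scheme on a block of channel uses, so it suffices to treat one scheme. If $R_t=0$, omit $V_t$ and the constraints that involve $R_t$; the other user's individual constraints only become weaker. By continuity and closure, we may assume that the remaining inequalities are strict and that $\mathbb E\|X\|^2<P$. Replace each $V_t$ by a finite quantization, keeping $X$ unchanged. The terms $I(V_t;Y_t)$ are approximated arbitrarily well, and the subtracted terms can only decrease.

Draw all variables i.i.d. Assign to $\mathbf V_t$ two random bin indices: $M_t$ of rate $R_t$, and $L_t$ of rate $H(V_t|Y_t)+\eta$. For small $\eta$ the following hold asymptotically.
\begin{enumerate}
\item $\mathbf V_t$ is recoverable from $(L_t,\mathbf Y_t)$, by the Slepian--Wolf theorem.
\item $(M_1,L_1,M_2,L_2)$ is uniform and independent of $\mathbf W$, by the constraints $a_1$, $a_2$ and $s$.
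\item $(M_t,L_t)$ is uniform and independent of $(\mathbf Y_\tb,\mathbf V_\tb)$, and hence of $(\mathbf Y_\tb,L_\tb)$, by the constraint $b_t$.
\end{enumerate}
Given uniform indices and $\mathbf W$, let the encoder draw $\mathbf X$ from its conditional law in this i.i.d.\ model. It sends zero instead if $\|\mathbf X\|^2>NP$. By 2) and the law of large numbers, the resulting joint law is within $o(1)$ of the i.i.d.\ one in total variation.

By averaging, we can fix the binning and $(L_1,L_2)$ so that the error probabilities are $o(1)$ and each $(M_t,\mathbf Y_\tb)$ is within $o(1)$ of a product law. Since $M_t$ has $e^{NR_t}$ values, this gives $I(M_t;\mathbf Y_\tb)=o(N)$.

\section{}\label{app:converse}
We prove $\mathfrak C\subseteq\mathfrak O(\Omega)$. Take a code, let $M=(M_1,M_2)$, and set
\[
K=\frac1N\sum_n\mathbb E[T_nT_n^\top],\qquad E=\frac1N\sum_n\mathbb E\,\Cov(T_n|\mathbf Y,M).
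\]
The linear estimates $KF^\top\Sigma^{-1}Y_n$ have average error matrix $\varphi(K)$. Hence $0\preceq E\preceq\varphi(K)$.

Let $\rho_n=-\nabla_{y_n}\log p(\mathbf Y|M)$. Differentiating the Gaussian convolution gives $\mathbb E[Z_n|\mathbf Y,M]=\Omega\rho_n$. Since $Z_n=Y_n-FT_n$, it follows that
\begin{equation}\label{eq:fisher}
\frac1N\sum_n\mathbb E[\rho_n\rho_n^\top]=\Omega^{-1}(\Omega-FEF^\top)\Omega^{-1}=J.
\end{equation}
The components of $(\rho_n)$ that belong to receiver $t$ form the score of $\mathbf Y_t$ given $(\mathbf Y_\tb,M)$.

Stam's inequality \cite{dembo} states that a vector in $\mathbb R^k$ with total Fisher information $\mathcal J$ has entropy at least $\frac k2\log(2\pi ek/\mathcal J)$. Apply it to $(J_{tt}^{1/2}Y_{t,n})_n$ given $(\mathbf Y_\tb,M)$. By \eqref{eq:fisher}, the mean Fisher information of this vector is $Nr_t$. Jensen's inequality therefore gives
\[
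h(\mathbf Y_t|\mathbf Y_\tb,M)\ge\tfrac N2\log\det(2\pi eJ_{tt}^{-1}).
\]
The Gaussian maximum entropy bound gives $h(\mathbf Y_t|\mathbf Y_\tb)\le\frac N2\log\det(2\pi e(J^0_{tt})^{-1})$. By secrecy and Fano's inequality,
\[
NR_t-o(N)\le I(M_t;\mathbf Y_t|\mathbf Y_\tb)\le I(M;\mathbf Y_t|\mathbf Y_\tb)\le NB_t.
\]
Since $M$ is independent of $\mathbf W$,
\begin{align*}
N(R_1+R_2)-o(N)&\le I(M;\mathbf Y)=I(M,\mathbf W;\mathbf Y)-I(\mathbf W;\mathbf Y,M)\\
&\le I(\mathbf T;\mathbf Y)-h(\mathbf W)+h(\mathbf W|\mathbf Y,M)\le NB_0.
\end{align*}
If $\tr K_X<P$, increase $K_X$. This increases $\varphi(K)$ and does not decrease any of the three bounds. The admissible set is compact and the bounds are upper semicontinuous, so we may let $N\to\infty$. The same compactness shows that $\mathfrak O(\Omega)$ is closed.

\section{}\label{app:saddle}
We turn an optimal pair $(K,E)$ into a Gaussian scheme, and then prove \eqref{eq:extremal} and Theorem~\ref{thm:mimo}.

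The map $\varphi$ is an order-preserving bijection from $\{0\preceq K'\preceq K\}$ onto $\{0\preceq E\preceq\varphi(K)\}$. For positive definite matrices this follows from $\varphi(K')^{-1}=K'^{-1}+F^\top\Omega^{-1}F$, and it extends by continuity. Thus every admissible pair is realized by $T\sim\mathcal N(0,K)$ and a jointly Gaussian $V$, with $(T,V)$ independent of $Z$, such that $\Cov(T|V)=K'$ and $\Cov(T|Y,V)=E$. In this realization $J=\Cov(Y|V)^{-1}$ and
\begin{equation}\label{eq:real}
B_t=I(V;Y_t|Y_\tb),\qquad B_0=I(T;Y)-I(W;Y,V).
\end{equation}
When $E_W\succ0$, the chain rule also gives
\begin{equation}\label{eq:real2}
B_0=I(V;Y)-I(V;W)+I(X;Y|V,W).
\end{equation}
Let $\mathcal L=\lambda_1B_1+\lambda_2B_2+\sigma B_0$, and let $\Phi(\Omega)$ be its maximum over admissible pairs.

\begin{lemma}\label{lem:saddle}
Let $\lambda_1,\sigma>0$. Assume that $\lambda_2>0$, or that $\lambda_2=0$ and the channel is the scalar channel.
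\begin{enumerate}
\item All maximizers of $\mathcal L$ have the same $\Sigma$, $E_W$ and $J$, and satisfy $H\Cov(X|V,W)H^\top=0$.
\item If $\Omega$ minimizes $\Phi$ over couplings, then $J-J^0=\diag(p_1,p_2)$ with blocks $p_t\succeq0$. Some maximizer is realized by $V=(V_1,V_2)$, where
\begin{equation}\label{eq:V}
V_t=p_t^{1/2}Y_t+\Xi_t
\end{equation}
and $\Xi_1,\Xi_2$ are standard Gaussian, independent of each other and of $Y$. The components of $V_t$ in $\ker p_t$ are independent of all other variables. This Gaussian scheme has $(b_1,b_2,s)=(B_1,B_2,B_0)$.
\end{enumerate}
\end{lemma}

\begin{IEEEproof}
1) The map $\varphi$ is matrix-concave, so the admissible set is convex. The matrix $(J^0_{tt})^{-1}$ is a Schur complement of $\Sigma$, and $J$ is affine in $E$. Hence $\mathcal L$ is concave, and strictly concave in $\Sigma$ and in $E_W$. The maximizers therefore form a convex set on which $\Sigma$ and $E_W\succ0$ are constant.

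Let $E_{\cdot W}$ denote the columns of $E$ indexed by $W$, and put $E'=E_{\cdot W}E_W^{-1}E_{\cdot W}^\top$. Then $E-E'=\diag(D,0)$ with $D=\Cov(X|Y,V,W)$. Replacing $E$ by $E'$ preserves admissibility and $E_W$, and adds $\Omega^{-1}HDH^\top\Omega^{-1}$ to $J$. If this matrix is nonzero, so is one of its diagonal blocks. For the scalar channel both are nonzero, because $\Omega^{-1}\one$ is proportional to $\one$. In either case $\mathcal L$ would increase.

So $HDH^\top=0$ at a maximizer. Since $Z$ is nonsingular and independent of $(T,V)$, this is equivalent to $H\Cov(X|V,W)H^\top=0$. It also gives $FEF^\top=CE_W^{-1}C^\top$ with $C=FE_{\cdot W}$. Applying this identity to two maximizers and to their midpoint shows that they have the same $C$. They therefore have the same $J$.

2) Parametrize admissible pairs by $(K,K')$, whose range does not depend on $\Omega$ or on the multipliers. Locally in these parameters, the maximizers stay in a compact set where $\det K'_W$ is bounded away from zero, and $\mathcal L$ is smooth there. By Danskin's theorem \cite{danskin}, $\Phi$ is continuous, and each of its directional derivatives is the largest directional derivative of $\mathcal L$ over the maximizers. By \eqref{eq:real} and \eqref{eq:real2},
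\[
\mathcal L=(\lambda_1+\lambda_2+\sigma)I(V;Y)-\lambda_1I(V;Y_2)-\lambda_2I(V;Y_1)-\sigma I(V;W)+\sigma I(X;Y|V,W).
\]
At a maximizer, the last term vanishes for every coupling, by 1). Only the first term then depends on $\Omega_{12}$, and its gradient is $(\lambda_1+\lambda_2+\sigma)(J^0-J)_{12}$. This is the same for all maximizers, so it is zero at a minimizing $\Omega$. Thus $p=J-J^0$ is block diagonal.

Replace $V$ by $\hat V=J\,\mathbb E[Y|V]$. This leaves $J$ unchanged and can only increase $E_W$, so we still have a maximizer. From $\Cov(\mathbb E[Y|V])=\Sigma-J^{-1}$ we obtain
\[
\Cov(\hat V,Y)=p\Sigma,\qquad\Cov(\hat V)=p\Sigma p+p.
\]
Hence $\hat V-pY$ is independent of $Y$ and has covariance $p$. Rescale each block on the range of $p_t$, and add independent coordinates on its kernel. This gives \eqref{eq:V}.

Now $V_1-Y_1-Y_2-V_2$ is a Markov chain. Therefore $b_t=I(V_t;Y_t|Y_\tb)=B_t$, and
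\[
I(V_1;Y_1)+I(V_2;Y_2)-I(V_1;V_2)=I(V;Y).
\]
Together with \eqref{eq:real2} and 1), this gives $s=B_0$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of \eqref{eq:extremal}]
By Appendix~\ref{app:converse}, the left side is at most $\Phi(\Omega)$ for every $\Omega$. Suppose first that $H$ has full row rank. Take $V$ constant and $X$ isotropic and independent of $W$. Then $\mathcal L=\sigma I(X;Y|W)$, which tends to infinity as $\det\Omega\to0$. So $\Phi$ has a minimizer, and Lemma~\ref{lem:saddle} gives \eqref{eq:extremal}.

In general, replace $H$ by $(H\ \ \eta I)$, which can only enlarge $\mathfrak C$. Normalize the resulting schemes by $\Cov(V_t)=I$. Let $\eta\to0$ along a sequence on which their covariances converge, and discard the added inputs. Write
\[
b_t=h(V_t|Y_\tb,V_\tb)-h(V_t|Y_t),\qquad s=h(V_1,V_2|W)-\sum_th(V_t|Y_t).
\]
The covariances of $W$ and of $(V_t,Y_t)$ remain nonsingular. So $b_t$ and $s$ are continuous with values in $[-\infty,\infty)$, and \eqref{eq:extremal} passes to the limit. The same compactness shows that the maximum in \eqref{eq:extremal} is attained.
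\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:mimo}]
Let $R^*\ge0$ be the right side of \eqref{eq:sum}. Taking $\lambda_1=\lambda_2=1-\sigma$ in \eqref{eq:extremal} gives $C_{\rm sum}\le R^*$.

Let $\mathcal D\subset\mathbb R^2$ be the set of points dominated by some average $(\bar b_1+\bar b_2,\bar s)$. It is convex, closed downward, and bounded above in each coordinate. Any point outside its closure can therefore be separated from it by a strictly positive normal. By the definition of $R^*$, the point $(R^*,R^*)$ lies in that closure. So for each $\eta>0$ some mixture has $\bar b_1+\bar b_2\ge R^*-\eta$ and $\bar s\ge R^*-\eta$.

By symmetry, exchanging the row blocks of $H$ or of $G$ is the same as multiplying it on the right by an orthogonal matrix. Thus every scheme has a mirror image with the users exchanged. Every scheme with finite $s$ also satisfies $a_1+a_2=s+I(V_1;V_2|W)\ge s$. Averaging our mixture with its mirror image gives $\bar a_t,\bar b_t\ge(R^*-\eta)/2$ and leaves $\bar s$ unchanged. Hence $(R^*/2,R^*/2)\in\Rin$.
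\end{IEEEproof}

\section{}\label{app:scalar}
We prove Theorem~\ref{thm:scalar}. Let $e_1,e_2$ be the standard basis of $\mathbb R^2$, and let $e$ be the coordinate vector of $X$ in $T$. Put
\[
\delta=e_1-e_2,\qquad\varepsilon=1-\omega,\qquad\Delta=S_1-S_2=\delta^\top FT.
\]
Then $Fe=\one$, $\Omega\one=(1+\omega)\one$ and $\Omega\delta=\varepsilon\delta$. The first coordinate of $F^\top\delta$ is zero.

\begin{lemma}\label{lem:key}
Let $Q_{11}\ge Q_{22}$, $\lambda_1\ge\lambda_2\ge0$ and $\lambda_1,\sigma>0$. Let $\omega$ minimize $\Phi$. The scheme \eqref{eq:V} has the following properties.
\begin{enumerate}
\item If $\lambda_2=0$, then $p_2=0$.
\item If $s\ge b_1+b_2$, then $a_1\ge b_1$ and $a_2\ge b_2$.
\end{enumerate}
\end{lemma}

\begin{IEEEproof}
\emph{Step 1: optimality conditions.} Put $\tau_t=\lambda_t/\sigma$ and $\tau_0=1+\tau_1+\tau_2$. Up to a constant,
\[
\frac2\sigma\mathcal L=\sum_t\tau_t\log J_{tt}+\log\det E_W+\tau_0\log\det\Sigma-\tau_1\log\Sigma_{22}-\tau_2\log\Sigma_{11}.
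\]
The variables are $E$ and the off-diagonal block $\kappa$ of $K$. On the open domain $\Sigma\succ0$, the constraints $0\preceq E\preceq\varphi(K)$ already imply $K\succeq0$. The problem is concave, and it is strictly feasible at $\kappa=0$, $E=\varphi(K)/2$. So there are Lagrange multipliers $\Psi,\Lambda\succeq0$ with
\[
\Psi E=0,\qquad\Lambda(\varphi(K)-E)=0.
\]
By Lemma~\ref{lem:saddle}, $X=\ell^\top W+c^\top V$ for some vectors $\ell,c$. The kernel of $E$ is thus spanned by $z=(1,-\ell^\top)^\top$, and $\Psi=\psi zz^\top$ with $\psi\ge0$. Define
\begin{gather*}
g_t=\tau_t/J_{tt},\qquad g=\diag(g_1,g_2),\qquad\hat E=\diag(0,E_W^{-1}),\\
\Gamma=\tau_0\Sigma^{-1}-\diag(\tau_2/\Sigma_{11},\ \tau_1/\Sigma_{22}),\qquad A=I-KF^\top\Sigma^{-1}F.
\end{gather*}
The differential of $\varphi$ is $A\,dK\,A^\top$, and $KA^\top=\varphi(K)$. Stationarity in $E$ and in $\kappa$ reads
\begin{gather}
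\Lambda=\hat E+\psi zz^\top-F^\top\Omega^{-1}g\,\Omega^{-1}F,\label{eq:kktE}\\
(F^\top\Gamma F+A^\top\Lambda A)\,e=\nu e\qquad\text{for some }\nu\in\mathbb R.\label{eq:kktK}
\end{gather}
For each $t$ with $p_t>0$, let $u_t=\Cov(T,\Xi_t)/\sqrt{p_t}$. Since $V$ is independent of $Z$ and $\Xi_t$ is independent of $Y$, we have $Fu_t=\Omega e_t$. Conditioning on $(Y,V)$ is the same as conditioning on $(Y,\Xi_1,\Xi_2)$, so
\[
\varphi(K)-E=\sum_{t:\,p_t>0}p_tu_tu_t^\top.
\]
Hence $\Lambda u_t=0$. By \eqref{eq:kktE}, this says
\begin{equation}\label{eq:null}
\hat Eu_t+\psi(z^\top u_t)z=g_tF^\top\Omega^{-1}e_t.
\end{equation}

\emph{Step 2: an identity for the multipliers.} Since $F^\top\delta$ has first coordinate zero, $\hat EEF^\top\delta=F^\top\delta$. Using also $z^\top E=0$ and $FEF^\top=\Omega-\Omega J\Omega$, we get from \eqref{eq:kktE}
\begin{equation}\label{eq:Lam}
\Lambda EF^\top\delta=F^\top\Omega^{-1}\big[\varepsilon\delta-g(\delta-\varepsilon J\delta)\big].
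\end{equation}
If $p_t>0$, multiplying on the left by $u_t^\top$ shows that entry $t$ of the bracket is zero. That is,
\begin{equation}\label{eq:ident}
\varepsilon(1+\tau_t)=g_t(1+\varepsilon J_{12}).
\end{equation}
In particular $g_t\ne0$, so $\lambda_t>0$. This proves 1).

If $p_\tb=0$, then $a_\tb=b_\tb=0$ and $a_t=s$, so 2) is immediate. Assume from now on that $p_1,p_2>0$. Then \eqref{eq:Lam} and \eqref{eq:ident} give, for one constant $\beta>0$,
\begin{equation}\label{eq:beta}
\Lambda EF^\top\delta=0,\qquad g_t=\beta(1+\tau_t),\qquad\frac{\tau_t}{1+\tau_t}=\beta J_{tt}.
\end{equation}

\emph{Step 3: $\Sigma_{11}\ge\Sigma_{22}$.} Multiply \eqref{eq:kktK} on the left by $\delta^\top FK$. The term containing $\Lambda$ vanishes, because $\delta^\top F\varphi(K)\Lambda=\delta^\top FE\Lambda=0$ by \eqref{eq:beta}. We obtain
\[
\delta^\top(\Sigma-\Omega)\Gamma\one=\nu\Cov(\Delta,X).
\]
By direct calculation,
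\begin{align*}
2\delta^\top(\Sigma-\Omega)&=\Var(\Delta)\,\delta^\top+(\Sigma_{11}-\Sigma_{22})\one^\top,\\
2\Cov(\Delta,X)&=(\Sigma_{11}-\Sigma_{22})-(Q_{11}-Q_{22}).
\end{align*}
Therefore
\begin{equation}\label{eq:order}
(\nu-\one^\top\Gamma\one)(\Sigma_{11}-\Sigma_{22})=\nu(Q_{11}-Q_{22})+\Var(\Delta)(\Gamma_{11}-\Gamma_{22}).
\end{equation}
Since $\Sigma^{-1}\succeq e_te_t^\top/\Sigma_{tt}$, we have $\Gamma\succeq\Sigma^{-1}$. So \eqref{eq:kktK} gives $\nu\ge\one^\top\Gamma\one>0$.

Suppose that $\Sigma_{11}<\Sigma_{22}$. Then the left side of \eqref{eq:order} is nonpositive. But $\tau_1\ge\tau_2$ gives
\[
\Gamma_{11}-\Gamma_{22}\ge(\Sigma_{22}-\Sigma_{11})\Big(\frac{\tau_0}{\det\Sigma}-\frac{\tau_2}{\Sigma_{11}\Sigma_{22}}\Big)>0,
\]
so the right side is positive. This is a contradiction.

\emph{Step 4: the covariance of $V$ given $W$.} The first coordinate of \eqref{eq:null} gives $\psi z^\top u_t=g_t/(1+\omega)$, so $\psi>0$. Since $z^\top T=c^\top V$,
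\[
c_t=\Cov(z^\top T,\Xi_t)=\sqrt{p_t}\,z^\top u_t=\frac{\sqrt{p_t}\,g_t}{\psi(1+\omega)}.
\]
Given $Y$, the vector $V$ has covariance $I$. Moreover, $W$ is a linear function of $(Y,\Xi_1,\Xi_2)$ plus independent noise of covariance $E_W$. Hence
\[
\Cov(V|W,Y)^{-1}=I+\big[\sqrt{p_tp_{t'}}\,u_t^\top\hat Eu_{t'}\big]_{t,t'}=\diag(1+p_tg_t)-\psi cc^\top,
\]
where the last step uses \eqref{eq:null} and $Fu_t=\Omega e_t$.

Given $W$, the output $Y$ is $\one c^\top V+Z$ plus a known vector. Observing it adds $(\one^\top\Omega^{-1}\one)cc^\top$ to the inverse covariance of $V$. Thus
\[
\Pi:=\Cov(V|W)^{-1}=\diag(1+p_tg_t)-\Big(\psi+\frac2{1+\omega}\Big)cc^\top.
\]
Put
\[
q_t=\frac{p_t}{J_{tt}},\qquad\zeta_t=\frac{(1+\tau_t)q_t}{1+\tau_tq_t},\qquad\text{so that}\qquad1-\zeta_t=\frac{1-q_t}{1+\tau_tq_t}.
\]
Both $q_t$ and $\zeta_t$ lie in $(0,1)$. We have $p_tg_t=\tau_tq_t$. By \eqref{eq:beta}, $c_t^2$ is a fixed positive multiple of $\tau_t(1+\tau_t)q_t$. So for one constant $\theta>0$,
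\begin{align*}
\Pi_{tt}&=(1+\tau_tq_t)(1-\theta\tau_t\zeta_t),\\
\det\Pi&=(1+\tau_1q_1)(1+\tau_2q_2)\big(1-\theta(\tau_1\zeta_1+\tau_2\zeta_2)\big).
\end{align*}

\emph{Step 5: comparison of the rates.} Since $\Var(V_t|Y_t)=1$,
\[
e^{-2s}=\det\Pi,\qquad e^{-2a_t}=\det\Pi/\Pi_{\tb\tb},\qquad e^{-2b_t}=1-q_t.
\]
Substituting the formulas of Step 4 gives
\begin{align*}
s\ge b_1+b_2&\iff\theta(\tau_1\zeta_1+\tau_2\zeta_2)\ge\zeta_1+\zeta_2-\zeta_1\zeta_2,\\
a_t\ge b_t&\iff\theta(\tau_t+\tau_\tb\zeta_\tb)\ge1.
\end{align*}
We also have the identity
\[
(\tau_t+\tau_\tb\zeta_\tb)(\zeta_1+\zeta_2-\zeta_1\zeta_2)-(\tau_1\zeta_1+\tau_2\zeta_2)=\zeta_\tb(1-\zeta_t)\big[\tau_t-\tau_\tb(1-\zeta_\tb)\big].
\]
So $s\ge b_1+b_2$ implies $a_t\ge b_t$ whenever $\tau_t\ge\tau_\tb(1-\zeta_\tb)$. For $t=1$ this holds because $\tau_1\ge\tau_2$.

For $t=2$, let $\tau'=\tau_1(1-\zeta_1)$. Step 3 gives $J^0_{11}\le J^0_{22}$. By \eqref{eq:beta},
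\[
\frac{\tau'}{1+\tau'}=\frac{\tau_1(1-q_1)}{1+\tau_1}=\beta J^0_{11}\le\beta J^0_{22}\le\beta J_{22}=\frac{\tau_2}{1+\tau_2}.
\]
Hence $\tau'\le\tau_2$, which proves 2).
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:scalar}]
By continuity we may assume $\mu_1>\mu_2>0$. Fix $0<\gamma<\min(\mu_2,\mu_1-\mu_2)$. For $\sigma\in[\gamma,\mu_1-\gamma]$, set
\[
\lambda_1=\mu_1-\sigma,\qquad\lambda_2=(\mu_2-\sigma)^+,
\]
and write $\Phi(\sigma,\omega)$ for the resulting maximum. Every pair in $\Rout$ satisfies $\mu_1R_1+\mu_2R_2\le\Phi(\sigma,\omega)$.

We first check that $\Phi\to\infty$ as $|\omega|\to1$, uniformly in $\sigma$. Take $X\sim\mathcal N(0,P)$ independent of $W$. With $V$ constant,
\[
B_0=\tfrac12\log\Big(1+\frac{2P}{1+\omega}\Big),
\]
which settles $\omega\to-1$. For $\omega\to1$, let $V$ be $\Delta$ plus independent Gaussian noise of variance $\varepsilon$. Then $\Var(V-Y_1+Y_2)=3\varepsilon$, so by \eqref{eq:real}
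\[
B_0\ge-I(W;V|Y)\ge-\tfrac12\log3,\qquad B_1\ge\tfrac12\log\frac{\Var(\Delta|Y_2)}{3\varepsilon}.
\]
Here $\Var(\Delta|Y_2)$ is positive and does not depend on $\omega$. Since $B_2\ge0$ and $\lambda_1\ge\gamma$, the claim follows.

Thus $\Phi$ has a minimizer $(\sigma,\omega)$. Take the scheme \eqref{eq:V} at this point, so that $\Phi=\lambda_1b_1+\lambda_2b_2+\sigma s$. If $\sigma\ge\mu_2$, Lemma~\ref{lem:key} gives $p_2=0$ and hence $b_2=0$. By Lemma~\ref{lem:saddle} and Danskin's theorem, the one-sided derivatives of $\Phi$ in $\sigma$ therefore equal $s-b_1-b_2$ in every case. There are two possibilities.

If $\sigma<\mu_1-\gamma$, then $s\ge b_1+b_2$, with equality unless $\sigma=\gamma$. Lemma~\ref{lem:key} gives $(b_1,b_2)\in\Rin$, and
\[
\Phi=\mu_1b_1+\mu_2b_2+\sigma(s-b_1-b_2)\le\mu_1b_1+\mu_2b_2+\gamma s.
\]

If $\sigma=\mu_1-\gamma$, then $p_2=0$ and $a_1=s\le b_1$. So $(s^+,0)\in\Rin$, and $\Phi\le\mu_1s^++\gamma b_1$.

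In both cases the maximum over $\Rout$ exceeds the maximum over $\Rin$ by at most a constant times $\gamma$. Letting $\gamma\to0$ and using Theorem~\ref{thm:bounds} proves the first assertion.

If $Q_{11}=Q_{22}$, we may exchange the labels, so the assertion holds for all nonnegative weights. The set $\Rin$ is closed, convex and closed downward in the nonnegative quadrant. Hence $\Rout\subseteq\Rin$.
\end{IEEEproof}

\section{}\label{app:free}
We prove Corollary~\ref{cor:free}. By \eqref{eq:real},
\begin{equation}\label{eq:B0}
B_0=\frac12\log\Big(1+\frac{2\Var(X|W)}{2-\varepsilon}\Big)-I(W;V|Y).
\end{equation}
Letting $\varepsilon\to0$ gives $C_{\rm sum}\le C_0$.

\emph{Necessity.} Let $(R_1,R_2)\in\mathfrak C$ with $R_1+R_2=C_0$. For each $\varepsilon$, choose an admissible pair witnessing membership in $\mathfrak O(\Omega)$. Put $p=J-J^0$, which need not be diagonal, and $\alpha=P/(1+P)$. Note that $F(\varphi(K)-E)F^\top=\Omega p\Omega$.

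As $\varepsilon\to0$, \eqref{eq:B0} forces $\Var(X|W)\to P$, and hence $1/J^0_{tt}\to v_t$. It also forces
\[
I(W;V|Y)\le\alpha\varepsilon/4+O(\varepsilon^2).
\]
Since $\Var(\Delta|Y)\le2\varepsilon$,
\[
I(W;V|Y)\ge I(\Delta;V|Y)=-\frac12\log\Big(1-\frac{\varepsilon^2\delta^\top p\,\delta}{\Var(\Delta|Y)}\Big)\ge\frac\varepsilon4\,\delta^\top p\,\delta.
\]
So $\delta^\top p\,\delta\le\alpha+o(1)$.

Next, $I(W;V|Y)\to0$ implies that the $W$ block of the bounded positive semidefinite matrix $\varphi(K)-E$ tends to zero. That matrix is therefore $\chi ee^\top+o(1)$ for a scalar $\chi$. Evaluating it on the linear form $X+\alpha S_1$ gives
\[
\chi\le\Var(X+\alpha S_1|Y)+o(1)\le\Var\big((1-\alpha)X-\alpha Z_1\big)+o(1)=\alpha+o(1).
\]
Since $(1+\omega)^2\one^\top p\one=4\chi+o(1)$, we get $\one^\top p\one\le\alpha+o(1)$. Hence
\[
p_{11}+p_{22}=\tfrac12(\delta^\top p\,\delta+\one^\top p\one)\le\alpha+o(1).
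\]
The bounds $R_t\le B_t$ say that $(e^{2R_t}-1)J^0_{tt}\le p_{tt}$. Summing over $t$ and passing to the limit gives \eqref{eq:free}.

\emph{Sufficiency.} Let $X=X_1+X_2$, where $X_1,X_2,W$ are independent Gaussians and $\Var X_t=P_t$, $P_1+P_2=P$. Use successive dirty-paper coding \cite{costa}:
\[
V_1=X_1+\frac{P_1}{1+P}S_1,\qquad V_2=X_2+\frac{P_2}{1+P_2}(X_1+S_2).
\]
If $P_t=0$, take $V_t$ independent of everything instead. To evaluate the scheme we may set $Z_1=Z_2$. After scaling, $V_t=\sqrt{p_t}\,Y_t+\Xi_t$, with standard Gaussian $\Xi_1,\Xi_2$ independent of each other and of $(Y,W)$. Here
\[
p_2=\frac{P_2}{1+P_2},\qquad p_1=\alpha-p_2.
\]
Consequently
\[
a_t=\tfrac12\log\big(1+(1+P)p_t\big),\qquad b_t=\tfrac12\log(1+v_tp_t),\qquad s=C_0.
\]
Every split of $\alpha$ into $p_1+p_2$ is available. So a nonnegative pair with $R_1+R_2=C_0$ is achievable if
\[
\sum_t\frac{e^{2R_t}-1}{\min(v_t,1+P)}\le\alpha.
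\]
If both $v_t\le1+P$, this is \eqref{eq:free}. If both $v_t\ge1+P$, it holds for every such pair, because $e^{2R_1}+e^{2R_2}-2\le P$. These two cases cover $Q_{11}=Q_{22}$. In the remaining case some $v_t\ge1+P$, and the pair with $R_t=C_0$ is achievable. This completes the proof.

\end{document}
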